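# The Two-Median Problem on Manhattan Meshes of Any Fixed Dimension

Claude

*Autonomous unpublished manuscript*

We study the two-median problem under the Manhattan metric on a mesh of fixed dimension $d$ with $V$ vertices. For uniform meshes we give a deterministic exact algorithm that uses $O(V)$ space. On an $M\times N$ mesh it takes $O(MN)$ time in the worst case, which is optimal and improves the $O(MN^2)$ bound of Golin and Zhang. On a $d$-dimensional mesh of side $N$ it takes $O(N^{d+1}\log^{d-2}N)$ time, whereas exhaustive search examines about $N^{2d}$ pairs. For nonuniform meshes with $r$ requests and polynomially bounded integer data, the method gives a $(1+\epsilon)$-approximation in time $r+\epsilon^{-(d+1)}$, up to logarithmic factors. For all sufficiently large $d$, we also reduce minimum-weight hyperclique problems with parts of size $n$ to meshes of side $O(n)$. A uniform mesh encodes $d+1$ parts with hyperedges of size up to $d/2-1$. A nonuniform mesh encodes $2d$ parts with hyperedges of size up to about $\sqrt d/4$.

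**Keywords:** two-median; mesh; Monge array; hyperclique

## 1. INTRODUCTION

The *$k$-median* problem asks for $k$ facilities that minimize the total weighted distance from a set of clients to their nearest facilities. It is NP-hard in the rectilinear plane when $k$ is part of the input [16]; see [6] for the dependence on $k$ in low-dimensional Euclidean spaces. Fast exact algorithms are known on the line [13], and for $k=2$ on trees [10].

Lau et al. [14] introduced the two-median problem on planar meshes as a model of server placement in parallel machines. Golin and Zhang [11] solved it in $O(mn^2\log m)$ time when the requests occupy $m$ columns and $n\le m$ rows. For a uniform $M\times N$ mesh with $M\ge N$, they obtained $O(MN^2)$ time in the worst case. They also obtained $O(MN\log N)$ time with high probability, for suitable independent random weights.

This leaves two questions: whether near-linear time is possible for *all* weights, and what happens beyond the plane. The problem is NP-hard in unbounded dimension, even on the hypercube [8]. For fixed $d\ge3$, we know of no published exact algorithm that substantially improves on trying all pairs of the $V$ vertices.

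Our main result is an exact algorithm for uniform meshes of any fixed dimension (Theorem 1). It takes linear time in the plane, and $O(V^{1+1/d}\log^{d-2}V)$ time on a $d$-dimensional mesh with equal sides. The algorithms of [11, 14] discard pairs that violate a necessary condition for optimality. We instead fix the offset between the two medians and translate them together. The costs then form a multidimensional Monge array, to which the search method of Aggarwal and Park [2] applies.

The same idea gives a $(1+\epsilon)$-approximation for nonuniform meshes with integer data (Theorem 2). Tse and Lau [18] obtained ratio 1.5 on planar meshes. Grids of candidate centers, as in [12], lead to about $\epsilon^{-2d}$ pairs. We examine about $\epsilon^{-(d+1)}$.

We then ask whether the exact algorithm can be made near-linear, or extended to nonuniform meshes. For large $d$, we reduce minimum-weight hyperclique with $d+1$ parts to uniform meshes (Theorem 3), and with $2d$ parts to nonuniform meshes (Theorem 4). Exhaustive search for hypercliques was conjectured to be optimal [15], but this has recently been refuted [3, 5, 9], also in the weighted case [4]. Our reductions therefore do not exclude a small improvement in the exponent for each $d$. They do have the following consequences.

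- A near-linear algorithm for uniform meshes would save a whole factor $n^{1-o(1)}$ for $k$ parts of size $n$ and hyperedges of size nearly $k/2$, for all large $k$. For comparison, the saving in [4] is about $n^{0.16}$ for detection with four parts and hyperedges of size three.
- An exact $O(V^{2-\epsilon})$ time algorithm for nonuniform meshes, with $0<\epsilon\le1$ independent of $d$, would solve Max-$h$-SAT on $m$ variables in $2^{(1-\epsilon/2)m}m^{O(1)}$ time for every fixed $h$.

To our knowledge, both would go well beyond the existing algorithms. Whether near-linear time is possible in three dimensions remains open.

Section 2 collects the tools we need. Sections 3 and 4 give the algorithms for uniform and nonuniform meshes. Section 5 contains the reductions, and Section 6 supplies the range queries used by the algorithms.

### 1.1. The Parameters

The dimension $d\ge2$ is fixed, and hidden constants may depend on it. A *mesh* is a product $G=X_1\times\dots\times X_d$ of finite sets of reals. Write $N_j=|X_j|$ and $V=\prod_jN_j$, and assume $N_1\ge\dots\ge N_d\ge2$. When $d=2$ we set $N_3=1$. The mesh is *uniform* if, after scaling and translation, $X_j=\{1,\dots,N_j\}$ for all $j$.

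Each vertex $u$ has a weight $w(u)\ge0$. The $r$ vertices of positive weight are the *requests*. Arithmetic operations take unit time.

### 1.2. Problem Definitions

Write $\|\cdot\|$ for the $L_1$ norm and $t_+=\max(t,0)$. The two-median problem is to find vertices $a,b$ minimizing
$$F(a,b)=\sum_u w(u)\min(\|u-a\|,\|u-b\|).$$

In the *$(k,h)$-hyperclique problem* there are $k$ variables, each ranging over a *part* of size $n$. Every set of $h$ variables has a table that assigns an integer of absolute value $n^{O(1)}$ to each choice of their values. The task is to find the minimum, over all $n^k$ assignments, of the sum of the selected entries. We always mean this weighted version. It includes hyperclique detection. It also includes Max-$h$-SAT on $m$ variables, by splitting these into $k$ blocks, so that $n=2^{\lceil m/k\rceil}$.

## 2. PRELIMINARIES

### 2.1. The Cost Function

The cost of a single median is $A(a)=\sum_jA_j(a_j)$, where $A_j(t)=\sum_uw(u)|u_j-t|$. Each $A_j$ is convex and is minimized at a coordinate of a request. Applying this to the requests served by each of two medians gives the following fact, noted for the plane in [11].

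**Lemma 1.** *Any two points of $\mathbb R^d$ can be replaced, without increasing $F$, by two vertices whose $j$th coordinates are $j$th coordinates of requests, for every $j$.*

Define
$$D(a,b,c)=\sum_uw(u)\bigl(\|u-a\|-\|u-b\|-c\bigr)_+ ,$$
so that $F(a,b)=A(a)-D(a,b,0)$. Our algorithms try all $2^d$ reflections of the mesh, so we may assume that the *offset* $l=b-a$ is nonnegative. Then
$$\|u-a\|-\|u-b\|=\sum_j\phi_j,\qquad \phi_j=\max\bigl(-l_j,\min(l_j,\,2u_j-a_j-b_j)\bigr).\tag{1}$$

**Definition 1.** *$Q$ denotes the time needed to evaluate $A$ or $D$ after preprocessing.*

### 2.2. Monge Arrays

A function $f$ on a box of $\mathbb Z^d$ is *Monge*, or submodular, if
$$f(p\wedge q)+f(p\vee q)\le f(p)+f(q),$$
where $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum. A function of one coordinate is Monge, and so is a sum of Monge functions. The next property is standard in lattice programming; see [17].

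**Property 1.** *If $\psi(p)=\sum_j\psi_j(p_j)$ with every $\psi_j$ nonincreasing, and $g$ is concave, then $g(\psi(p))$ is Monge.*

**Proof.** The numbers $\psi(p)$ and $\psi(q)$ lie between $\psi(p\vee q)$ and $\psi(p\wedge q)$, and the two pairs have the same sum. ∎

**Lemma 2** ([1, 2]). *The minimum of a $d$-dimensional Monge array whose side lengths sum to $n$ can be found with $O(n\log^{d-2}n)$ evaluations and other operations, in $O(n)$ space.*

**Proof.** For $d=2$ this is the matrix searching algorithm of [1]. For $d>2$, fix the last coordinate at its middle value and find a minimizer $p$ of this slice by induction. If $q$ lies below the slice, then $p\vee q$ lies in it, so $f(p\wedge q)\le f(q)$. Thus, below the slice, we need only search the points $q\le p$. Similarly, above it we need only search the points $q\ge p$.

Recurse on these two boxes. At each of the $O(\log n)$ depths there are at most $n$ boxes. They form a chain in which consecutive boxes share at most one value of each coordinate, so their side lengths sum to $O(n)$. ∎

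## 3. ALGORITHMS FOR UNIFORM MESHES

**Lemma 3.** *For fixed $l\ge0$ and $c$, the functions $-D(a,a+l,c)$ and $F(a,a+l)$ are Monge in $a$.*

**Proof.** With $b_j=a_j+l_j$, the term $\phi_j$ in (1) is a nonincreasing function of $a_j$. Apply Property 1 to each request, with $g(t)=-(t-c)_+$. The function $A$ is a sum of functions of one coordinate. ∎

A uniform mesh has only $V$ nonnegative offsets, and for each of them $a$ ranges over a box. Lemmas 2 and 3 therefore give $O(VN_1Q\log^{d-2}N_1)$ time. To replace the factor $N_1$ by $N_3$, we treat many offsets at once.

Call axis $i$ *dominant* if $l_i\ge\sum_{j\ne i}l_j$. In the plane, some axis is always dominant. The next lemma plays the role of the candidate column-pairs of [11, 14].

**Lemma 4.** *After $O(V)$ preprocessing time, the following holds. Given $i$ and the numbers $l_j\ge0$ for $j\ne i$, a best pair with these offsets and with axis $i$ dominant can be found in $O(N_1Q\log^{d-2}N_1)$ time.*

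**Proof.** Put $\ell=\sum_{j\ne i}l_j$ and $s=a_i+b_i$. For a request $u$, put $t=2u_i-s$ and $\Phi=\sum_{j\ne i}\phi_j$. Since $|\Phi|\le\ell\le l_i$, checking the cases $t<-l_i$, $|t|\le l_i$ and $t>l_i$ gives
$$(\phi_i+\Phi)_+=(t+\Phi)_+-(t-l_i)_+ .$$
As $t-l_i=2(u_i-b_i)$, we obtain
$$F(a,b)=P(a_i,b_i)+\sum_{j\ne i}A_j(a_j)-\sum_uw(u)(2u_i-s+\Phi)_+,\tag{2}$$
where $P(a_i,b_i)=A_i(a_i)+2\sum_uw(u)(u_i-b_i)_+$.

Only $P$ depends on how $s$ is split into $a_i+b_i$. It is the sum of a convex function of $a_i$ and a convex function of $b_i$. Merging their sequences of slopes gives, for all $s$ in $O(N_i)$ total time, a value $a^*(s)$ of $a_i$ that minimizes $P$ subject to $a_i+b_i=s$ and $1\le a_i,b_i\le N_i$. This is the preprocessing.

The extra constraint $b_i-a_i\ge\ell$ can be met exactly when $2+\ell\le s\le2N_i-\ell$. By convexity, a best split is then
$$a_i=\min\bigl(a^*(s),\lfloor(s-\ell)/2\rfloor\bigr).$$
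With this split, $P$ is a function of $s$ alone. By (2) and Property 1, the cost is a Monge array indexed by $s$ and the $a_j$ with $j\ne i$. Each entry is the cost of an explicit pair, so Lemma 2 applies. ∎

**Lemma 5.** *An optimal two-median of a uniform mesh can be computed in $O(VN_3Q\log^{d-2}N_1)$ time.*

**Proof.** If axis $i$ is dominant, then $l_j<\min(N_j,N_i)$ for $j\ne i$. Thus Lemma 4 is applied at most $\prod_{j\ne i}\min(N_j,N_i)\le V/N_1$ times for each $i$.

If no axis is dominant, then $|l_1-l_2|<\sum_{j\ge3}l_j$. Each of the $V/N_1$ choices of $l_2,\dots,l_d$ therefore allows $O(N_3)$ values of $l_1$. We handle each such offset by Lemmas 2 and 3. ∎

Lemma 12 will give $Q=O(1)$, and hence the following.

**Theorem 1.** *For fixed $d$, an optimal two-median of a uniform mesh can be computed in $O(VN_3\log^{d-2}N_1)$ worst-case time and $O(V)$ space. The time is $O(MN)$ for an $M\times N$ mesh, and $O(N^{d+1}\log^{d-2}N)$ when all sides equal $N$.*

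The planar bound is optimal, since the input may contain $MN$ weights.

## 4. ALGORITHMS FOR NONUNIFORM MESHES

A nonuniform mesh can have $\Theta(V^2)$ offsets. If an approximation suffices, we can round the medians to a uniform grid. The one difficulty is that the median serving more weight needs a finer grid than the other. We handle this by refining only the term $A$.

**Theorem 2.** *Let $d$ be fixed and $0<\epsilon\le1$. Suppose that the coordinates and weights of the $r$ requests are integers of absolute value at most $U$. A two-median of cost at most $1+\epsilon$ times the optimum can be computed deterministically in $(r+\epsilon^{-(d+1)})\log^{O(1)}(rU/\epsilon)$ time.*

**Proof.** We may assume $r\ge3$, so that the optimal cost $F^*$ is at least 1. Let $a,b$ be optimal, and assign each request to a nearest median. Name the medians so that $b$ serves the smaller weight $W$. Then $W\ge1$, since otherwise moving $b$ would lower the cost. After reflections, $a\le b$.

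By trying $O(\log^2(rU))$ possibilities, we may assume that we know powers of two $\omega$ and $\delta$ with
$$W/4<\omega\le W/2,\qquad \delta\le\frac{\epsilon F^*}{3dW}<2\delta .$$
Put $R=8F^*/W<48d\delta/\epsilon$. The requests farther than $R$ from their median weigh at most $W/8$ in total. Hence those with $u_j<a_j-R$ weigh less than $\omega$, and those with $u_j\le a_j+R$ weigh at least $\omega$. So $a_j$ is within $R$ of the least $t$ for which the requests with $u_j\le t$ weigh at least $\omega$. The symmetric statement locates $b_j$. Thus $a$ and $b$, rounded down to $\delta\mathbb Z^d$, lie in two known cubes with $O(1/\epsilon)$ grid points per side.

For a grid point $p$, let $\hat p$ minimize $A$ on $p+[0,\delta]^d$. It is obtained by clamping each coordinate of a one-median. Define
$$\tilde F(p,q)=A(\hat p)-D(p,q,d\delta).$$
Since $\|p-\hat p\|\le d\delta$, we always have $F(\hat p,q)\le\tilde F(p,q)$. If $p,q$ are the roundings of $a,b$, then
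$$\tilde F(p,q)\le A(a)-D(a,b,3d\delta)\le F^*+3d\delta W\le(1+\epsilon)F^*,$$
because only requests assigned to $b$ contribute to $D(a,b,0)$.

It remains to minimize $\tilde F$ over $p\le q$ in the two cubes. There are $O(\epsilon^{-d})$ offsets $q-p$. Each gives a Monge array by Lemma 3, since $A(\hat p)$ is a sum of functions of one coordinate. Lemmas 2 and 13 give the time bound, and Lemma 1 moves the answer onto the mesh. ∎

## 5. REDUCTIONS FROM HYPERCLIQUES

We confine the medians to two distant boxes and make the cost imitate a sum of tables. The obstacle is that weights cannot be negative. To overcome it, we construct positive weights whose total cost is constant on a large set of pairs. These weights can then be perturbed in either direction.

### 5.1. Realizable Functions

We use an integer $n$, a constant integer $\rho\ge1$, an integer $B=\Theta(n)$, and even positive integers $\gamma_1,\dots,\gamma_{2d}$ such that
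$$3n\sum_i\gamma_i<B^\rho.$$
Let $z=(z_1,\dots,z_{2d})=(x_1,\dots,x_d,y_1,\dots,y_d)$, where $z_i$ ranges over $R_i=\{e\gamma_i: e\in\mathbb Z,\ |e|\le n\}$. Put $Z_0=\prod_iR_i$ and $L=d!\,B^\rho$. The vector $z$ represents the pair
$$a_j=-L+x_j,\qquad b_j=L+y_j .$$

The set $X_j$ of the mesh $G$ consists of the possible values of $a_j$ and $b_j$, the multiples of $B^\rho$ in $(-L,L)$, and the numbers $eB^p$ with integers $|e|<B$ and $0\le p<\rho$. So $|X_j|=O(n)$.

The points $a$ and $b$ range over two boxes. Put equal, very large weights on two opposite corners of each box. Per unit weight, these four requests cost the sum of the two diameters if there is a median in each box, and at least one more otherwise. Thus we can force an optimal pair to be represented by some $z\in Z_0$, while adding only a constant to the cost on $Z_0$.

**Definition 2.** *Let $Z\subseteq Z_0$. A rational-valued function $f$ is* realizable *on $Z$ if some nonnegative rational weights on $G$ give $F(a,b)=f(z)+\text{constant}$ for all $z\in Z$. It is* free *if both $f$ and $-f$ are realizable.*

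Realizable functions form a convex cone, and free functions form a vector space. This gives the following.

**Property 2.** *If a combination of realizable functions with positive coefficients is free, then each of them is free.*

Call a set $I$ of variables *admissible* if it contains at most one of $x_j,y_j$ for each $j$, and fewer than $(d-\rho)/2$ variables of each kind, $x$ and $y$. For $v\in R_i$, put $m_{i,v}=\max(z_i,v)$ if $z_i$ is an $x$-variable, and $m_{i,v}=\min(z_i,v)$ otherwise. Define
$$C=\sum_iz_i,\qquad\Lambda_I=C-2\sum_{i\in I}z_i .$$
A *univariate* function is a function of a single $z_i$.

**Lemma 6.** *On any $Z$, affine functions are free and convex univariate functions are realizable. Let $I$ be admissible and $g$ concave. Then $g(\Lambda_I)$ is realizable. For any $v_i\in R_i$, the function $g\bigl(C-2\sum_{i\in I}m_{i,v_i}\bigr)$ is realizable after adding a sum of univariate functions.*

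**Proof.** Take two requests in the box of $a$ that have $j$th coordinate $-L+v$ and lie at opposite ends in every other coordinate. Together they cost $2|x_j-v|$ plus a constant. The extreme values of $v$ give $\pm2x_j$. The same holds for $y_j$, which proves the first sentence.

Now put $\Lambda=C-2\sum_{i\in I}m_{i,v_i}$. Its values are even and lie in $(-B^\rho,B^\rho)$. For an even $t$ in this interval, we construct a request $u$. Set $u_j=-L+v_i$ if $x_j=z_i$ is in $I$, and $u_j=L+v_i$ if $y_j=z_i$ is in $I$. Let $k_x,k_y$ count these two kinds of axes, and call the other $s=d-k_x-k_y$ axes *middle*. If $a_j\le u_j\le b_j$ on the middle axes, then
$$\|u-a\|-\|u-b\|=2\sum_{j\text{ middle}}u_j+2L(k_y-k_x)-\Lambda .$$

Give $\rho$ middle coordinates the terms of the base-$B$ expansion of $t/2$. Give each of the others the value $L(k_x-k_y)/(s-\rho)$. Admissibility says that $s-\rho>|k_x-k_y|$. Hence $u$ is a vertex of $G$, and its middle coordinates lie between the boxes. The difference above is now $t-\Lambda$, so $u$ costs
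$$\tfrac12\bigl(\|u-a\|+\|u-b\|\bigr)-\tfrac12|\Lambda-t| .$$

The first term is a sum of univariate functions, and so is $\Lambda$. A concave function of $\Lambda$ is an affine function of $\Lambda$ plus a nonnegative combination of the functions $-|\Lambda-t|$. This proves the last statement. For suitable extreme values $v_i$ we have $\Lambda=\Lambda_I$, and then all the univariate terms are affine. ∎

Adding a large multiple of $z_i^2$ makes any function on $R_i$ convex. So if $z_i^2$ is free, every function of $z_i$ is free. The next lemma extends this to several variables.

Let $q_i$ be the mean of $m_{i,v}$ over $v\in R_i$. Direct summation gives
$$q_i=\frac{z_i}2\pm\beta_i\bigl(z_i^2+\gamma_i^2n(n+1)\bigr),\qquad\beta_i=\frac1{2\gamma_i(2n+1)},\tag{3}$$
with sign $+$ for $x$-variables and $-$ for $y$-variables. For disjoint sets $I,J$ whose union is admissible, put
$$\Pi_{I,J}=\Lambda_I^2-4\Lambda_I\sum_{i\in J}q_i+8\sum_{i,k\in J,\ i<k}q_iq_k .$$

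**Lemma 7.** *Suppose that all univariate functions are free on $Z$. Then $-\Pi_{I,J}$ is realizable. If $\Pi_{I,J}$ is free, then so is every function of $\Lambda_I$ and the variables in $J$.*

**Proof.** For $v\in\prod_{i\in J}R_i$, let $\Lambda^v=\Lambda_I-2\sum_{i\in J}m_{i,v_i}$. By Lemma 6, concave functions of $\Lambda^v$ are realizable. The mean of $(\Lambda^v)^2$ is $\Pi_{I,J}$ plus univariate terms, which gives the first claim.

If $\Pi_{I,J}$ is free, then every $(\Lambda^v)^2$ is free by Property 2. For any $g$, the functions $\pm g(t)-Kt^2$ are concave on the relevant even integers when $K=\max|g|$. So every function $g(\Lambda^v)$ is free.

It remains to write a given function as a sum $\sum_vg_v(\Lambda^v)$. Let $z_i$ be an $x$-variable and $\Lambda$ any quantity. If $v$ is not the largest element of $R_i$, then
$$g(\Lambda-2m_{i,v})-g(\Lambda-2m_{i,v+\gamma_i})=[z_i\le v]\,\bigl(g(\Lambda-2v)-g(\Lambda-2v-2\gamma_i)\bigr),$$
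where brackets denote an indicator. Choosing $g$ by partial summation, we can make the last factor any function of $\Lambda$. For the largest $v$, the term $g(\Lambda-2m_{i,v})=g(\Lambda-2v)$ is itself an arbitrary function of $\Lambda$.

The indicators $[z_i\le v]$ span all functions of $z_i$. Hence every function of $(z_i,\Lambda)$ has the form $\sum_vg_v(\Lambda-2m_{i,v})$. The case of a $y$-variable is symmetric. Apply this to the variables of $J$ one at a time, treating the remaining ones as parameters. ∎

These proofs are constructive. To realize a table, we write it as
$$\sum_v\bigl(g_v(\Lambda^v)-K(\Lambda^v)^2\bigr)+K\sum_v(\Lambda^v)^2$$
with a common $K$. The first sum uses $O(n^{|J|+\rho})$ requests, and the second is a multiple of $\Pi_{I,J}$ plus univariate terms. Given weights for $\Pi_{I,J}$, the additional work is $O(n^{|J|+\rho+1})$.

Each construction below uses a constant number of these steps and of linear combinations. Each step multiplies the magnitudes and the common denominator by $n^{O(1)}$. After scaling, the weights are therefore integers of $O(\log n)$ bits. The additive constant in Definition 2 is found by evaluating the cost at $z=0$.

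### 5.2. Uniform Meshes

Take $\rho=1$, all $\gamma_i=2$, and $B=12dn+1$. Then $G$ lies in a uniform mesh of side $O(n)$, which has the same optimal cost by Lemma 1.

Put $c_j=x_j+y_j$ and $e_j=x_j-y_j$. Split the axes into two halves, of sizes $d_1=\lfloor d/2\rfloor$ and $d_2=\lceil d/2\rceil$. A bar with subscript $\nu\in\{1,2\}$ denotes a mean over half $\nu$, and a prime denotes the deviation from that mean. Let
$$\mathcal K=\{z\in\mathbb R^{2d}:\ c'_j=0\text{ for all }j,\ \ \bar y_1=\bar x_2\}.$$
This space has dimension $d+1$. The forms $x_1,\dots,x_d,C$ are coordinates on it, because $\bar c_1=\bar x_1+\bar x_2$ and $C=d_1\bar c_1+d_2\bar c_2$.

**Lemma 8.** *There is a constant $d_0\ge10$ such that, for $d\ge d_0$, some positive semidefinite form*
$$H=\sum_ip_iz_i^2-\sum_{I\text{ admissible}}p_I\Lambda_I^2$$
*has kernel $\mathcal K$. Its coefficients are rational and depend only on $d$. They satisfy $p_i>0$, $p_I\ge0$, and $p_I>0$ when $|I|\le4$.*

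**Proof.** Axis $j$ contributes $e_j$ to $\Lambda_I$ if $y_j\in I$, $-e_j$ if $x_j\in I$, and $c_j$ otherwise. In half $\nu$, let $s_\nu$ count the axes of the third kind, and let $t_\nu$ be the number of the first kind minus the number of the second. Call $\theta=(s_1,t_1,s_2,t_2)$ the *type* of $I$. Admissibility means $|t_1+t_2|+1<s_1+s_2$.

Put $\xi=(\bar c_1,\bar e_1,\bar c_2,\bar e_2)$. A random set of type $\theta$ is obtained by permuting each half independently. The usual mean and variance formulas for a randomly permuted sum give
$$E\Lambda_I^2=\langle\theta,\xi\rangle^2+\sum_\nu\sum_{j\text{ in half }\nu}\bigl(\alpha_\nu c_j'^2+2\mu_\nu c'_je'_j+\lambda_\nu e_j'^2\bigr),$$
where
$$\alpha_\nu=\frac{s_\nu(d_\nu-s_\nu)}{d_\nu(d_\nu-1)},\qquad \mu_\nu=\frac{-s_\nu t_\nu}{d_\nu(d_\nu-1)},\qquad \lambda_\nu=\frac{d_\nu(d_\nu-s_\nu)-t_\nu^2}{d_\nu(d_\nu-1)}.$$

Define
$$H_\theta=\sum_\nu\sum_{j\text{ in half }\nu}\bigl(2(\lambda_\nu+\mu_\nu)x_j^2+2(\lambda_\nu-\mu_\nu)y_j^2\bigr)-E\Lambda_I^2 .$$
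The summand equals $\lambda_\nu(c_j^2+e_j^2)+2\mu_\nu c_je_j$. Hence the terms containing $e'_j$ cancel, and
$$H_\theta=\sum_\nu(\lambda_\nu-\alpha_\nu)\sum_{j\text{ in half }\nu}c_j'^2+\frac d2K_\theta(\xi),\tag{4}$$
where
$$\frac d2K_\theta=\sum_\nu d_\nu\bigl(\lambda_\nu(\bar c_\nu^2+\bar e_\nu^2)+2\mu_\nu\bar c_\nu\bar e_\nu\bigr)-\langle\theta,\xi\rangle^2 .$$

Let $\Omega\subset\mathbb R^4$ be the open cone given by $s_1,s_2>0$ and $|t_1+t_2|<s_1+s_2$. For fixed $\omega\in\Omega$ and large $d$, there is an admissible type $\theta=\sqrt{d/2}\,\omega+O(1)$: round so that $s_\nu+t_\nu\equiv d_\nu\pmod 2$. As $d\to\infty$,
$$\lambda_\nu\to1,\qquad\alpha_\nu,\mu_\nu\to0,\qquad K_\theta\to K^\omega:=\langle\xi,\xi\rangle-\langle\omega,\xi\rangle^2 .\tag{5}$$

Let $\sigma_1,\sigma_2,\sigma_3$ be random signs of mean zero, with $E\sigma_1\sigma_2=1/2$ and $\sigma_3$ independent of the other two. Define a random $\omega\in\Omega$ by
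$$s_1+s_2=\sqrt2,\quad s_1-s_2=\tfrac2{\sqrt3}\sigma_1,\quad t_1+t_2=\tfrac2{\sqrt3}\sigma_2,\quad t_1-t_2=\sqrt2\,\sigma_3 .$$
Expanding shows that $E\langle\omega,\xi\rangle^2$ is positive definite and that
$$T:=EK^\omega=\tfrac16(\bar c_1-\bar c_2-\bar e_1-\bar e_2)^2=\tfrac23(\bar y_1-\bar x_2)^2 .$$

By positive definiteness, every quadratic form near $E\langle\omega,\xi\rangle^2$ is obtained by applying to $\omega$ a linear map near the identity. Such a map keeps the eight values of $\omega$ in $\Omega$. Thus $T$ is interior to the convex hull of the forms $K^\omega$, in the space of quadratic forms in $\xi$. It is then interior to the convex hull of finitely many of them.

Call the types corresponding to these finitely many $\omega$ *main*. By (5), for large $d$, the form $T$ is interior to the convex hull of their $K_\theta$. For large $d$, they also satisfy $\lambda_\nu-\alpha_\nu>1/2$ and $\lambda_\nu\pm\mu_\nu>1/2$.

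Fix such a $d$. Give every type with $|I|\le4$ a small rational coefficient $\eta>0$. Since $T$ is interior, we can add a rational convex combination of the main types so that the $K_\theta$ sum to $T$. Let $H$ be the same combination of the $H_\theta$. For small $\eta$, the coefficients $p_i$ are positive. By (4), $H$ is then $(d/2)T$ plus a positive combination of all the $c_j'^2$, so its kernel is $\mathcal K$. ∎

**Lemma 9.** *Let $d\ge d_0$ and $Z=Z_0\cap\mathcal K$. Every function of $C$ and at most $d/2-1$ of the variables $x_j$ is free on $Z$.*

**Proof.** Since $H=0$ on $Z$, Lemma 6 and Property 2 show that every $z_i^2$ is free, and so is $\Lambda_I^2$ for admissible $I$ with $|I|\le4$. Hence univariate functions are free. By Lemma 7 with $J=\emptyset$, so are all functions of these $\Lambda_I$. The polarization identity
$$\sum_{I'\subseteq I}(-1)^{|I'|}\Lambda_{I'}^{|I|}=|I|!\,2^{|I|}\prod_{i\in I}z_i$$
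now shows that any product of at most four variables from distinct axes is free.

The same follows for products of factors $c_j$ or $e_j$ from distinct axes. On $Z$, a factor $c_j$ can be moved to any other axis of its half. Therefore every product of at most four such factors, with no $e_j$ repeated, is free.

Take a set of at most $d/2-1$ axes, and form $J$ by choosing $x_j$ or $y_j$ independently and uniformly on each. By (3),
$$E\,\Pi_{\emptyset,J}=C^2-4C\sum_j\tilde q_j+8\sum_{j<k}\tilde q_j\tilde q_k,\qquad\tilde q_j=\frac{c_j}4+\frac{c_je_j}{8(2n+1)} .$$
This is a combination of the free products just described. Each $-\Pi_{\emptyset,J}$ is realizable, so each is free by Property 2. Apply Lemma 7 to the choice of $J$ that contains only $x$-variables. ∎

**Theorem 3.** *Fix $d\ge d_0$ and $2\le h\le d/2-1$. The $(d+1,h)$-hyperclique problem with parts of size $n$ reduces in $O(n^d)$ time to one two-median instance on a uniform $d$-dimensional mesh of side $O(n)$, with integer weights of $O(\log n)$ bits.*

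**Proof.** Use $x_1,\dots,x_d,C$ as the $d+1$ variables. They are rational coordinates on $\mathcal K$. Hence there is a constant integer $K$ such that, whenever they are multiples of $K$ in $[1,n/K]$, they describe a point of $Z$. These multiples represent parts of size $\lfloor n/K^2\rfloor$, which suffices after enlarging $n$ by a constant factor. Extend the tables by a prohibitively large entry at all other values.

By Lemma 9, the sum of the tables is realizable on $Z$, and the weights are computed in $O(n^{h+2})$ time. The form $H$ is realizable on $Z_0$. It vanishes on $Z$ and is at least a positive constant on $Z_0\setminus Z$. Adding $H$ with a sufficiently large polynomial multiplier forces the minimum into $Z$. Finally, add the four corner requests. ∎

### 5.3. Nonuniform Meshes

We now use all of $Z_0$. A request cannot lie in the ranges of both $a_j$ and $b_j$, so Lemma 7 does not directly give tables that involve both $x_j$ and $y_j$. We choose the steps $\gamma_i$ so that missing variables can be read from the digits of $C$.

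Let $h\ge2$, $\kappa=\lceil\sqrt d\,\rceil$ and $d>4h\kappa$. Place the axes in distinct cells of a $\kappa\times\kappa$ array. The *groups* $P_1,\dots,P_\kappa$ consist of the $x$-variables of each column. The groups $P_{\kappa+1},\dots,P_{2\kappa}$ consist of the $y$-variables of each row. Take $\rho=2h\kappa$ and $B=16\kappa^hn$, and give the $k$th variable of $P_p$ the step
$$\gamma=2B^{h(2\kappa-p)}\sum_{e=0}^{h-1}k^eB^e .$$

Write this variable as $\gamma\zeta_k$. In base $B$ with signed digits, group $P_p$ occupies $h$ digits of $\Lambda_I/2$. They are the sums $\sum_k\pm k^e\zeta_k$ for $0\le e<h$. Each has absolute value at most $B/16$, so $\Lambda_I$ determines all of them.

Let $S_p^I$ be the part of $\Lambda_I$ contributed by $P_p$, and put $T_p^I=\sum_{p'>p}S_{p'}^I$. Then every $S_p^I$ is a function of $\Lambda_I$, and
$$|T_p^I|\le\tfrac14B^{h(2\kappa-p)} .\tag{6}$$
The same estimate with $p=0$ gives $3n\sum_i\gamma_i<B^\rho$.

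Call $I$ *good* if $|I|\le h\kappa$ and no column contains both an $x$-variable and a $y$-variable of $I$. Good sets are admissible. Moreover, if $\{i,k\}$ is good, $i\in P_p$, and $k$ lies in the same or a later group, then $P_p\cup\{k\}$ is good.

Below, $\sigma_i$ is $-1$ for $i\in I$ and $+1$ otherwise, and $\Psi_P=\sum_{i\in P}z_i^2$.

**Lemma 10.** *On $Z_0$, every $z_i^2$ is free, and so is $\Lambda_I^2$ for every good $I$.*

**Proof.** Put $\Delta_p^I=(S_p^I)^2+2S_p^IT_p^I$, so that $\Lambda_I^2=\sum_p\Delta_p^I$. By (6), $\Lambda_I-T_p^I$ is the multiple of $2B^{h(2\kappa-p)}$ nearest to $\Lambda_I$. Thus, with $t$ ranging over these multiples,
$$\Delta_1^I+\dots+\Delta_p^I=\Lambda_I^2-(T_p^I)^2=\max_t\,(2t\Lambda_I-t^2),$$
which is a convex function of $\Lambda_I$.

We show by induction on $p$ that $z_i^2$ is free for $i\in P_p$, and that $\Delta_p^I$ is free for all good $I$. By the induction hypothesis and Lemma 6, $-\Delta_p^I$ is realizable.

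Let $I_0$ be empty, or consist of one variable of a later group such that $P_p\cup I_0$ is good. Let $I$ be the union of $I_0$ and a uniformly random subset of $P_p$. Then $\Psi_{P_p}-E\Delta_p^I=0$. By Property 2, these $\Delta_p^I$ and $z_i^2$ are free. Hence so are
$$E\,\sigma_i\sigma_k\Delta_p^I=2z_iz_k\quad(i\ne k\text{ in }P_p),\qquad E\,\sigma_i\Delta_p^I=2z_iT_p^{I_0}\quad(i\in P_p).$$
Comparing the choices of $I_0$, we find that $z_iT_p^\emptyset$ is free for $i\in P_p$, and so is $z_iz_k$ whenever $k$ is in a later group and $\{i,k\}$ is good.

For *every* $k$ in a later group, $\Delta_p^\emptyset-\Delta_p^{\{k\}}=4S_p^\emptyset z_k$ is realizable. The sum over these $k$ is $4S_p^\emptyset T_p^\emptyset$, which is free. So each $S_p^\emptyset z_k$ is free.

Finally, let $I$ be any good set. Substitute $S_p^I=S_p^\emptyset-2\sum_{i\in I\cap P_p}z_i$, and the corresponding expression for $T_p^I$, into $\Delta_p^I$. Every resulting term has been shown to be free. ∎

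**Lemma 11.** *For good $J$, every function of $C$ and the variables in $J$ is free on $Z_0$.*

**Proof.** By Lemmas 10 and 7, univariate functions are free, and so are all functions of $\Lambda_I$ for good $I$. In particular $C^2$ is free, and expanding $\Lambda_{\{i\}}^2$ shows that $Cz_i$ is free. By Lemma 7, it suffices to prove that $Cq_i$ is free for all $i$, and that $q_iq_k$ is free for good pairs.

For a subset $P$ of a group, (3) gives
$$\sum_{i\in P}q_i/\beta_i=\pm\Psi_P+(\text{an affine function of the variables in }P).\tag{7}$$

First take $P=P_p$, and let $I$ be a uniformly random subset of $P$. Then
$$(C-S_p^\emptyset)\Psi_P=E\,(\Lambda_I-S_p^I)(S_p^I)^2,\qquad3z_i\Psi_P=E\,\sigma_i(S_p^I)^3+2z_i^3\quad(i\in P).$$
The right sides are free, so $C\Psi_P$ is free. Each $Cq_i$ is realizable, because $-\Pi_{\emptyset,\{i\}}$ is. By (7) and Property 2, each $Cq_i$ is free. By Lemma 7, so is every function of $(z_i,C)$.

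Now consider a good pair. Let one member lie in $P_p$ and the other, $k$, in the same or a later group. Put $P=P_p\setminus\{k\}$. For $i\in P$,
$$-\Pi_{\{i\},\{k\}}=-\Lambda_{\{i\}}^2+4Cq_k-8z_iq_k,$$
so $-z_iq_k$ is realizable. The sum of these functions over $i\in P$ is a function of $(z_k,C)$. Hence each $z_iq_k$ is free.

It follows that $\Pi_{I,\{k\}}$ is free for all $I\subseteq P$. By Lemma 7, $q_k\bigl(\sum_{i\in P}\sigma_iz_i\bigr)^2$ is free, since it is a function of $(z_k,\Lambda_I)$. Averaging over $I$ shows that $q_k\Psi_P$ is free. Each $-q_iq_k$ with $i\in P$ is realizable, because $-\Pi_{\emptyset,\{i,k\}}$ is. By (7) and Property 2, each is free. ∎

**Theorem 4.** *Fix $h\ge2$ and $d>4h\lceil\sqrt d\,\rceil$. The $(2d,h)$-hyperclique problem with parts of size $n$ reduces in $O(n^d)$ time to one two-median instance on a nonuniform $d$-dimensional mesh with $N_j=O(n)$ for all $j$. The coordinates and weights are integers of $O(\log n)$ bits.*

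**Proof.** Use the $2d$ numbers $z_i/\gamma_i$ as the variables, with prohibitively large table entries outside $\{1,\dots,n\}$. Consider the table of a set $Y$ of $h$ variables. Let $J$ contain the $x$-variables of $Y$. For each row containing a $y$-variable of $Y$, add to $J$ all $y$-variables of that row, except those in a column containing an $x$-variable of $Y$. Then $J$ is good.

In each of these rows, fewer than $h$ of the $y$-variables are missing from $J$. The value of $C$ gives the sums $\sum_kk^e\zeta_k$ of the row for $0\le e<h$. The missing variables are therefore determined by a Vandermonde system. So the table is a function of $C$ and the variables in $J$, and it is free by Lemma 11.

Add the weights for all tables, and then the four corner requests. The time is $O(n^{3h\kappa+1})=O(n^d)$. ∎

For Max-$h$-SAT on $m$ variables, Theorem 4 produces a mesh with $V=O(2^{m/2})$, which gives the consequence stated in the introduction.

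The constructions also have an unconditional consequence. With all tables zero, they give uniform meshes of side $N$ with $\Omega(N^{d+1})$ optimal pairs, and nonuniform meshes with $\Omega(V^2)$ optimal pairs. In the second case, no necessary condition for optimality can reduce the number of candidate pairs by more than a constant factor.

## 6. RANGE QUERIES ON MESHES

It remains to evaluate $D(a,b,c)$ for $a\le b$. Cut axis $j$ into the ranges $u_j<a_j$, $a_j\le u_j<b_j$ and $u_j\ge b_j$. Consider one of the resulting $3^d$ boxes. Let $S$ be the set of axes on which it uses the middle range, and put $u(S)=\sum_{j\in S}u_j$.

By (1), $\|u-a\|-\|u-b\|$ equals $2u(S)$ plus a constant on this box. So it suffices to sum $w(u)$ and $w(u)u(S)$ over a box, and over its intersection with a halfspace $u(S)\le\theta$. The next lemma extends the planar table lookup of [11].

**Lemma 12.** *On a uniform mesh, $A$ and $D(\cdot,\cdot,0)$ can be evaluated at vertices in $O(1)$ time, using $O(V)$ preprocessing time and space.*

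**Proof.** Prefix sums give the values $A_j$ and all sums over orthants. Fix $S$. By inclusion–exclusion, it suffices to sum over the *basic regions*
$$\{u\in G:\ u_j\ge p_j\text{ for }j\in T,\ \ u(S)\le\theta\},$$
where $T$ is a set of axes, $1\le p_j\le N_j$, and $\theta$ is an integer. Define the *slack* $e=\theta-\sum_{j\in S\cap T}p_j$, and put $E=\sum_{j\in S\setminus T}N_j$.

If $e<0$, the region is empty. If $e\ge E$, every vertex satisfies
$$\bigl(1-[u(S)\le\theta]\bigr)\prod_{j\in S\cap T}\bigl(1-[u_j\ge p_j]\bigr)=0 .$$
Multiply by $\prod_{j\in T\setminus S}[u_j\ge p_j]$ and expand. This expresses the region as a signed sum of orthants and of basic regions with smaller $T$. After a constant number of such steps, only orthants and regions with $0\le e<E$ remain.

For each $T$ there are $E\prod_{j\in T}N_j=O(V)$ such regions, and we tabulate their sums. First compute the sums over the parts with $u_j=p_j$ for all $j\in T$. This takes $O(V)$ time, by bucketing the vertices according to $(u_j)_{j\in T}$ and $u(S\setminus T)$, and taking prefix sums.

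The rest of a region is the union of the regions obtained by increasing one $p_j$ by one. Their intersections have larger $p$ and no larger slack, so they are empty or are in the table. Processing $p$ in decreasing lexicographic order, we obtain each entry in constant time by inclusion–exclusion. ∎

For arbitrary requests, we append $u(S)$ as an extra coordinate, as is done in the plane in [11]. Each required sum is then an orthogonal range sum in $d+1$ dimensions, and range trees [7] give the following.

**Lemma 13.** *For any $r$ requests, $A$ and $D$ can be evaluated at arbitrary arguments in $O(\log^{d+1}r)$ time, after $O(r\log^{d+1}r)$ preprocessing time.*

Lemmas 12 and 13 complete the proofs of Theorems 1 and 2, respectively.
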